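# The Exact Price of Anarchy of Distributed Channel Allocation and an Optimal Utility Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of $N$ frequency-selective channels to $N$ non-cooperative users, judged by a weighted sum-rate with bounded weights. Bistritz and Leshem proved that if each user is confined to his $M$ best channels, for a suitable logarithmic $M$, then the pure price of anarchy (PPoA) tends to one in any interference regime. We determine how fast the PPoA can tend to one, in the worst case over all nonnegative interference coefficients, for independent Rayleigh fading with mean SNRs in a fixed positive range. First we show that every utility computed from a user's own gains and sensed interference, without regard to channel labels, has a worst-case PPoA of at least $1+(1-o(1))/\ln N$ with high probability. Then we show that the $M$ best channels game attains this bound with $M=\lceil \ln N(\ln\ln N)^2\rceil$. For equal weights and every $M\to\infty$ with $M=o(N)$, its worst equilibrium loses a fraction $(1+o(1))\big(3\frac{\ln M}{M}+1-\frac{\ln\ln(N/M)}{\ln\ln N}\big)$ of the optimum. Its worst-case PPoA tends to one if and only if $M\to\infty$ and $\ln(N/M)=(\ln N)^{1-o(1)}$. We also prove convergence to one for correlated and heavy-tailed fading, under variance and quantile conditions. Finally, when all interference coefficients are positive, the optimal guarantee already holds once each user has best-responded a single time.

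## I. Introduction

A large wireless network cannot collect all of its channel gains in one place before they change. Each link therefore has to choose a frequency band from what it can measure, namely its own gains and the interference at its receiver. One way to organize these choices is to program a utility function into every device and let the network settle in a pure Nash equilibrium (PNE). The designer does not control which equilibrium is reached, so a design is judged by its worst one, through the pure price of anarchy (PPoA).

Bistritz and Leshem [1] showed that the achievable rate is a poor utility under strong interference. They introduced the M Frequency-Selective Interference Game (M-FSIG), in which a user seeks the least interference among his $M$ best channels. For Rayleigh fading and $M=(1+\varepsilon)\ln N$, their main result states that the PPoA tends to one in any interference regime. The journal version [2] extends this to $m$-dependent channels with exponentially dominated tails, again with lists of at least logarithmic length. It also formulates the design goal as finding the game whose worst equilibrium is best. Related work treats greedy and auction-based assignment [3], and approximate best responses in networks with random geometry [4]. To our knowledge, none of these works determines the rate of convergence of the PPoA, the range of $M$ that works, or whether another utility does better.

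This paper answers these three questions for independent Rayleigh fading, with the PPoA taken in the worst case over the interference coefficients. No utility that uses a user's own measurements and ignores channel labels achieves a PPoA below $1+(1-o(1))/\ln N$ (Theorem 9). For the M-FSIG we bound the loss from both sides, and the bounds match for equal weights (Theorem 16). This yields a necessary and sufficient condition on $M$, which allows arbitrarily slow growth (Corollary 17). It also shows that a list slightly longer than that of [1] is optimal among all these utilities, including the leading constant (Corollary 18). With equal weights, the list length of [1] loses more by a factor of order $\ln\ln N$.

The observation that many sharing users force many empty channels comes from [1], [2]. It links equilibria to maximal matchings and to independent sets in random bipartite graphs, which were studied by Zito [5] and by Perkins and Wang [6]. Lemma 14 adapts the existence result of [6] to lists of growing length, using Frieze's combination of the second moment with concentration [7]. The additional work lies in turning such sets into exact equilibria, and in constructing bad equilibria for an arbitrary utility.

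Section II sets up the model and three basic estimates. Section III proves the limit on all local utilities. Section IV analyzes the M-FSIG, including correlated fading. Section V treats best-response dynamics, and Section VI concludes.

## II. Problem Formulation

There are $N$ users and $N$ channels, both indexed by $[N]$. User $n$ picks one channel $a_n$. We normalize by the noise power $N_0$, and write $\gamma_{n,k}=P_n|h_{n,k}|^2/N_0$ for the direct gains and $c_{m,n,k}=P_m|h_{m,n,k}|^2/N_0\ge0$ for the interference coefficients. The interference and the performance are

$$I_{n,k}=\sum_{m\ne n:\,a_m=k}c_{m,n,k},\qquad W(\mathbf a)=\sum_n w_n\ln\Big(1+\frac{\gamma_{n,a_n}}{1+I_{n,a_n}}\Big).$$

The weights lie in a fixed interval $[w_{\min},w_{\max}]\subset(0,\infty)$. Their average is $\bar w$, and $w(A)=\sum_{n\in A}w_n$.

Except where Theorem 19 is concerned, we assume *Rayleigh fading*: $\gamma_{n,k}=\rho_nX_{n,k}$, where the $X_{n,k}$ are independent unit exponentials and the $\rho_n$ lie in a fixed compact subset of $(0,\infty)$. A user's $j$-th best channel has *rank* $j$, and $R_{n,j}$ is his interference-free rate on it. Set $U=\sum_nw_nR_{n,1}$, so that $W\le U$ always.

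**Definition 1.** A profile is a PNE if no user can raise his utility by changing his channel. For given coefficients $c$, the PPoA is $\max_{\mathbf a}W(\mathbf a)$ divided by the least value of $W$ at a PNE. The *worst-case PPoA*, denoted $\mathrm{PPoA}^*$, is its supremum over all $c\ge0$ for which a PNE exists.

The supremum is taken after the direct gains are drawn. An upper bound on $\mathrm{PPoA}^*$ thus holds in every interference regime at once.

**Definition 2.** In a bipartite graph between users and channels, a *hole* is a set of users and a set of channels with no edge between them.

We write "whp" for "with probability tending to one", and use $o_P$ and $O_P$ for orders in probability. Throughout,

$$L=\ln N,\qquad \beta=\frac{\ln M}{M},\qquad \Delta=\ln\frac{L}{\ln(N/M)},\qquad \tau=\frac{\Delta}{\ln L}=1-\frac{\ln\ln(N/M)}{\ln\ln N}.$$

Note that $\Delta\ge(\ln M)/L$, and that $\Delta\sim(\ln M)/L$ when $M=N^{o(1)}$.

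**Lemma 3.** Let $r_{n,j}=\ln(1+\rho_n\ln(N/j))$. If $j=o(N)$, then $\sum_n|R_{n,j}-r_{n,j}|=O_P(N/\ln(N/j))$. Consequently, if $M\to\infty$, $M=o(N)$ and $j\in\{\lfloor M/2\rfloor,M\}$, then uniformly over all sets $A$ of users,

$$\sum_{n\in A}w_nR_{n,1}=(1+o(1))\,w(A)\ln L+O_P(N/L),\tag{1}$$

$$\sum_{n\in A}w_n(R_{n,1}-R_{n,j})=w(A)\Delta+o_P(N\Delta).\tag{2}$$

*Proof.* Put $\ell=\ln(N/j)$. By Rényi's representation, the $j$-th largest of $N$ unit exponentials is distributed as $X=\sum_{i=j}^N\xi_i/i$, with independent unit exponentials $\xi_i$. Hence $\mathbb E(X-\ell)^2\le3$. If $X\ge\ell/2$, the error $|R_{n,j}-r_{n,j}|$ is at most $2|X-\ell|/\ell$. The opposite event has probability at most $12/\ell^2$, and on it the error is at most $\rho_n\ell$. The mean error is therefore $O(1/\ell)$. This proves the first claim and (1).

For (2), let $\ell=\ln(N/M)$. Then

$$r_{n,1}-r_{n,M}=\int_\ell^L\frac{dx}{x+1/\rho_n}=(1+o(1))\Delta,$$

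and $r_{n,\lfloor M/2\rfloor}-r_{n,M}=O(1/\ell)$. Finally, $\ell\Delta=\ell\ln(1+(\ln M)/\ell)\ge(\ln2)\min\{\ell,\ln M\}\to\infty$, so $1/\ell=o(\Delta)$. ∎

**Lemma 4.** Let $Q$ be a set of users and $D$ a set of channels, both of size at least $N/2$. Suppose that the users choose their neighbors independently, and that each user misses any given $B\subseteq D$ with $|B|\ge t$ with probability at most $e^{-d|B|/(2N)}$. Here $t\ge1$ is an integer and $d\ge32\ln(eN/t)$. Then, with probability at least $1-4e^{-dt/16}$:

(a) if $|Q|=|D|$, some matching leaves fewer than $t$ users unmatched;

(b) if $|Q|\ge|D|+t$, every $Z\subseteq D$ with $|Z|\ge t$ has at least $|Z|$ neighbors.

*Proof.* If either claim fails, there is a hole $(A,B)$ with $|A|,|B|\ge t$ and $|A|+|B|>\max\{|Q|,|D|\}$. For (a) this is König's theorem. For (b), take $B=Z$ and let $A$ be its non-neighbors.

Let $j$ be the size of the smaller side. The larger side has more than $N/4$ elements, and its complement in $Q$ or $D$ has fewer than $j$. So there are at most $2(eN/j)^{2j}$ candidates, and each is a hole with probability at most $e^{-dj/8}$. The total probability is at most $2\sum_{j\ge t}e^{-dj/16}\le4e^{-dt/16}$. ∎

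**Lemma 5.** If $M\to\infty$ and $M=o(N)$, then $\max_{\mathbf a}W(\mathbf a)=U\,(1-o_P(\beta+\tau))$, uniformly in $c$. In particular, taking $M=\lceil L^2\rceil$, the optimum is $U(1-o_P(1/L))$.

*Proof.* Join each user to his $d=\lceil\ln^2M\rceil$ best channels, and apply Lemma 4(a) with $t=\lceil N/M^3\rceil$. Whp all but $N/M^3$ users can be matched. Complete the matching to a permutation, whose performance does not depend on $c$.

By Lemma 3, the matched users fall short of their best rates by $O(N(\ln d)/L)+O_P(N/L)=o_P(N\Delta)$ in total. By (1), the others fall short by $O(NM^{-3}\ln L)+O_P(N/L)$. Divide by $U=(1+o_P(1))\bar wN\ln L$. ∎

## III. Local Frequency-Selective Interference Games

We begin with a limit on what any choice of utility can achieve.

**Definition 6.** A game is *local* if the utility of user $n$ has the form

$$f_n\big(a_n,(\gamma_{n,k})_k,(I_{n,k})_k\big),$$

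where the measurable function $f_n$ is unchanged when the channels are renumbered in all three arguments. It may depend on $n$, $N$, the weights and the mean SNRs.

No monotonicity or continuity is assumed, and a user may take the interference on all channels into account. Both games of [1] are local.

In the constructions of this section we condition on every user's sorted gains. The maps from ranks to channels are then independent uniform permutations. All estimates are uniform in the sorted gains and in the $f_n$.

For $F\subseteq[N]$, let $b_n(F)$ be the best response of user $n$ when he senses interference $0$ on $F$ and $N$ outside $F$, with ties broken by rank. We say that he is *shown* $F$, and that he *refuses* it if $b_n(F)\notin F$. By locality, the law of the map $b_n$ is invariant under renumbering the channels.

**Lemma 7.** Let $a_n=b_n(F_n)$ for all $n$. Suppose that, for each $n$, every channel outside $F_n$ is used by a user other than $n$. Then $\mathbf a$ is a PNE for some $c$ under which every refusing user has interference $N$.

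*Proof.* For each $n$ and $k\notin F_n$, choose one $m\ne n$ with $a_m=k$ and set $c_{m,n,k}=N$. Set all other coefficients to zero. Each user then senses exactly what he was shown. ∎

The *serial procedure* on a set of users visits them in index order, and shows each one the channels not taken by his predecessors. A user either takes a new channel or refuses. Any users left unassigned at the end of a construction are shown $[N]$, which is consistent with Lemma 7.

**Lemma 8.** Fix $0<\delta<1/20$, and let $v=NL^{\delta/2-1}$ and $d=\lfloor L^{1-3\delta}\rfloor$. For any local game, whp there are coefficients $c$ and a PNE in which either

(A) at least $v$ users have interference $N$, or

(B) at least $(1-3\delta)N$ users are on channels of rank greater than $d$.

*Proof.* Let $s=\lfloor NL^{2\delta-1}\rfloor$. Let $p_n$ be the probability that user $n$ refuses a given set of size $s$, and let $p$ be the average of the $p_n$.

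**Case 1: $p\ge\delta$.** Set aside the $\lfloor s/2\rfloor$ users with the largest $p_n$, and run the serial procedure on the rest. If at least $v$ of them refuse, we have (A). Otherwise at most $s/2+v\le s$ channels remain untaken. Extend these to a set of size $s$, and show it to all the users set aside. They refuse independently, and the expected number of refusals is at least $\delta\lfloor s/2\rfloor\gg v$. Thus (A) holds whp.

**Case 2: $p<\delta$.** For $E\subseteq[N]$ define

$$\mathcal A_n(E)=\{k:\ k\text{ has rank}>d\text{ for }n,\text{ and }k=b_n(F)\text{ for some }F\supseteq E\cup\{k\}\}.$$

These are poor channels that user $n$ can be led to choose while he sees all of $E$ as free. The set $\mathcal A_n(E)$ shrinks as $E$ grows. Call $n$ *$E$-flexible* if $|\mathcal A_n(E)\setminus E|\ge d$.

Let $\psi(j)$ be the probability of being $E$-flexible when $|E|=j$, averaged over the users. It is nonincreasing in $j$. Put $t=\lceil N/L^3\rceil$ and $q_0=\lfloor NL^{\delta-1}\rfloor$. The interval $[q_0,2q_0]$ contains at least $L^2$ consecutive intervals of length $2t$. Hence some integer $q$ in it satisfies

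$$\psi(q)-\psi(q+2t)\le L^{-2}.\tag{3}$$

Fix $E=[q]$, and let $Q$ be the set of $E$-flexible users.

*Step 1: most users are flexible.* Let $F\supseteq E$ be an independent uniform set of size $s$. Let $\mathcal G_n$ be the event that $n\in Q$, that $b_n(F)\in F\setminus E$, and that $b_n(F)$ has rank greater than $d$. It can fail only in one of four ways.

- The user refuses $F$. This has probability $p_n$.
- We have $b_n(F)\in E$. By symmetry within $F$, this has probability at most $q/s$.
- The set $F$ contains one of his $d$ best channels. This has probability at most $ds/N$.
- None of the above happens, but $n\notin Q$. Then $F\setminus E$ meets $\mathcal A_n(E)\setminus E$, which has fewer than $d$ elements. This has probability at most $ds/N$.

Both $q/s$ and $ds/N$ are $O(L^{-\delta})$. So the average of $\Pr(\mathcal G_n)$ is at least $1-\delta-o(1)$. Users belong to $Q$ independently, and hence $|Q|\ge(1-2\delta)N$ whp.

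*Step 2: two uniform estimates.* Whp, every $T\subseteq[N]\setminus E$ with $|T|\le2t$ satisfies the following.

(i) At most $6N/L^2$ users of $Q$ fail to be $(E\cup T)$-flexible.

(ii) If $|T|\ge t$, at least $|T|$ users $n\in Q$ have $\mathcal A_n(E\cup T)\cap T\ne\emptyset$.

There are $e^{O(t\ln L)}$ such sets $T$, and for each of them both counts are sums of independent indicators. By (3), the count in (i) has mean at most $N/L^2$. By Chernoff's bound it exceeds $6N/L^2$ with probability at most $2^{-6N/L^2}=e^{-\Omega(tL)}$.

For (ii), the probability that $n$ is counted depends on $T$ only through $|T|$. We may therefore compute it with $T$ a uniform subset of $F\setminus E$ of that size. User $n$ is counted whenever $\mathcal G_n$ holds and $b_n(F)\in T$, which has probability at least $\Pr(\mathcal G_n)|T|/s$. The mean count is thus at least $|T|L^{1-2\delta}/2$. The count falls below $|T|$ with probability at most $\exp(-tL^{1-2\delta}/16)$. A union bound proves both claims.

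*Step 3: placing the other users.* Run the serial procedure on $[N]\setminus Q$. We claim that whp at least $q/8$ channels of $E$ remain untaken.

To see this, expose the permutations of all $N$ users in order. While at least $N/2$ channels are untaken, symmetry shows that the next user takes any given one of them with conditional probability at most $2/N$. By Step 1, whp this condition holds throughout. We can thus couple the procedure with $N$ independent trials, each hitting at most one channel of $E$ and hitting any given one with probability $2/N$, so that every taken channel of $E$ is hit. By Chebyshev's inequality, $(e^{-2}+o_P(1))q$ channels are never hit, and $e^{-2}>1/8$.

If at least $v$ users refuse, we have (A). Otherwise the number of untaken channels is less than $|Q|+v$. Let $D$ be the set of untaken channels outside $E$. Since $v=o(q)$,

$$|Q|\ge|D|+q/10,\qquad |D|\ge(1-2\delta)N-q.\tag{4}$$

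*Step 4: large sets satisfy Hall's condition.* For $T\subseteq D$, let $G_T$ be the graph that joins each $n\in Q$ to $\mathcal A_n(E\cup T)\cap D$. We claim that whp:

(iii) for all $T\subseteq D$ with $|T|<t$, every $Z\subseteq D\setminus T$ with $|Z|\ge t$ has at least $|Z|$ neighbors in $G_T$.

Condition on $Q$ and on the permutations of the users outside $Q$. This fixes $D$. For a given $T$, condition also on the set $Q_T\subseteq Q$ of $(E\cup T)$-flexible users. By (i) and (4), we need only consider the case $|Q_T|\ge|D|+t$.

Under this conditioning, the sets $\mathcal A_n(E\cup T)\setminus(E\cup T)$, for $n\in Q_T$, are independent and have at least $d$ elements each. Their laws are invariant under permutations of $[N]\setminus(E\cup T)$. So each misses a given $B\subseteq D\setminus T$ with probability at most $e^{-d|B|/N}$. Lemma 4(b), applied to $Q_T$ and $D\setminus T$, fails with probability at most $4e^{-dt/16}$. Since $d\gg\ln L$, a union bound over $T$ gives (iii).

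*Step 5: an exact equilibrium.* Start with $T=\emptyset$. As long as some $Z\subseteq D\setminus T$ has fewer than $|Z|$ neighbors in $G_T$, add $Z$ to $T$. The graph only loses edges as $T$ grows. By induction, after each addition $T$ has fewer than $|T|$ neighbors in $G_T$.

While $|T|<t$, each added set has size less than $t$, by (iii). If $|T|$ ever reached $t$, it would first do so with $t\le|T|<2t$, contradicting (ii). The process therefore stops with $|T|<t$. By Hall's theorem, $G_T$ then has a matching that covers $D\setminus T$.

If user $n$ is matched to $k$, show him a set $F_n\supseteq E\cup T\cup\{k\}$ with $b_n(F_n)=k$. Every channel outside $E\cup T$ is in use, so Lemma 7 applies. By (4), at least $(1-3\delta)N$ users are matched, and all of them have rank greater than $d$. This is (B). ∎

**Theorem 9.** Under Rayleigh fading, for every sequence of local games and every $\varepsilon>0$, whp

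$$\mathrm{PPoA}^*\ge1+\frac{1-\varepsilon}{\ln N}.$$

*Proof.* Whp all direct gains are $O(L)$, so the users with interference at least $N$ contribute $O(L)$ to $W$ in total. In case (A), (1) gives $1-W/U=\Omega(L^{\delta/2-1})$ whp. In case (B), apply (2) with $M=d$, for which $\Delta\sim(1-3\delta)(\ln L)/L$. This gives $1-W/U\ge(1-O(\delta)-o_P(1))/L$. By Lemma 5 the optimum is $U(1-o_P(1/L))$. Now choose $\delta$ small enough. ∎

The coefficients in this proof depend on the direct gains, and many of them are zero. The theorem concerns guarantees that hold for all interference. It makes no claim about a particular interference distribution.

## IV. The M Frequency-Selective Interference Game

**Definition 10 ([1]).** The *list* of user $n$ is the set of his $M$ best channels. In the M-FSIG, his utility is $\ln(1+g_n/(1+I_{n,a_n}))$ if $a_n$ is in his list and $0$ otherwise, where $g_n$ is his $M$-th largest gain.

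A best response is a list channel with the least interference. Holes now refer to the graph that joins each user to his list. In a given profile, a user is *sharing* if his channel has another occupant, and *interfered* if $I_{n,a_n}>0$. He is *saturated* if his list contains no empty channel.

### A. Non-Existence of Equilibria with Many Interfered Users

**Lemma 11.** Let $M\to\infty$, $\varepsilon>0$, $i\in\{1,2\}$ and $q=\lceil(1+\varepsilon)(1+1/i)N\beta\rceil$. Whp there is no hole with $iq$ users and $q$ channels.

*Proof.* The expected number of such holes is at most

$$(eN/q)^{(1+i)q}e^{-iq^2M/N}\le(eM^{-\varepsilon})^{(1+i)q}\to0.\qquad∎$$

**Theorem 12.** If $M\to\infty$, then simultaneously for all $c\ge0$, every PNE has at most $(3+o_P(1))N\beta$ interfered users.

*Proof.* Let $S$ be the set of interfered users and $E$ the set of empty channels. A channel with $j\ge2$ occupants satisfies $j\le2(j-1)$, and these excesses $j-1$ sum to $|E|$. So there are at most $2|E|$ sharing users, and $|S|\le2|E|$. At a PNE every interfered user is saturated, so $(S,E)$ is a hole. Lemma 11 with $i=2$ gives $|S|<2q$ whp, for every $\varepsilon>0$. ∎

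### B. Existence of an Equilibrium that Attains the Bound

We use the following form of Talagrand's inequality.

**Theorem 13 ([8, Theorem 7.7.1]).** Let $Y$ be a function of independent coordinates that changes by at most one when one coordinate changes. Suppose that, for every integer $b$, whenever $Y\ge b$ some $b$ coordinates certify this. Then for $x>0$,

$$\Pr(Y\le b-x\sqrt b)\Pr(Y\ge b)\le e^{-x^2/4}.$$

**Lemma 14.** Let $M\to\infty$, $M\le N^{1/8}$, $0<\varepsilon<1/4$ and $q=\lfloor\frac32(1-\varepsilon)N\beta\rfloor$. Let $M'\le M$. Whp some set of $q$ channels is avoided by the $M'$ best channels of at least $2(1-\varepsilon)q$ users.

*Proof.* A user's $M'$ best channels avoid a given set of size $j$ with probability

$$\phi(j)=\prod_{i<M'}\Big(1-\frac{j}{N-i}\Big).$$

This function is log-concave on $[0,2q]$. Hence, for $0\le j\le q$,

$$\frac{\phi(2q-j)}{\phi(q)^2}\le\frac1{\phi(j)}\le e^{\lambda j},\qquad\lambda=\frac{M}{N-M-q}.$$

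Let $Z$ count the pairs consisting of $2q$ users and $q$ channels that these users all avoid. Let $J_1$ be the overlap of two independent uniform sets of size $2q$. Let $J_2$ be the overlap of two further such sets of size $q$. Then $\mathbb EZ^2/(\mathbb EZ)^2\le\mathbb Ee^{\lambda J_1J_2}$.

Since $J_1J_2\le qJ_1$ and $J_1J_2\le2qJ_2$, we have $J_1J_2\le\frac{2q}3(J_1+J_2)$. Put $z=e^{2\lambda q/3}$, so that $z\le M^{1-\varepsilon/2}$ for large $N$. The overlap $J$ of two uniform sets of size $b$ satisfies

$$\mathbb Ez^J\le\sum_i\binom bi\Big(\frac{zb}N\Big)^i\le e^{zb^2/N}.$$

Therefore $\mathbb EZ^2/(\mathbb EZ)^2\le e^{5zq^2/N}=e^{o(q)}$, and so $\Pr(Z>0)\ge e^{-o(q)}$.

Let $Y$ be the largest number of users who avoid a common set of $q$ channels. Apply Theorem 13, with the users as coordinates, $b=2q$ and $x=\varepsilon\sqrt{2q}$. It gives $\Pr(Y\le2(1-\varepsilon)q)\le e^{-\varepsilon^2q/2+o(q)}\to0$. ∎

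**Theorem 15.** Let $M\to\infty$ and $M\le N^{1/8}$, and let all interference coefficients equal $N$. There is a PNE with at least $(3-o_P(1))N\beta$ sharing users, in which all but $o_P(N)$ users are on channels of rank greater than $M/2$.

*Proof.* Take $\varepsilon$ and $q$ as in Lemma 14, and let $d=\lfloor M^{3/4}\rfloor$. Then $d\beta\to0$ and $d^2\beta\to\infty$. Split each list, in order of rank, into a main part of length $M-2d$, a first block of length $d$ and a second block of length $d$. Given the earlier ranks, a block is uniform among the remaining channels. It therefore misses a given set $B$ with $|B|\ge2M$ with probability at most $e^{-d|B|/(2N)}$.

By Lemma 14, whp there are a set $E$ of $q$ channels and a set $S$ of $\lceil2(1-\varepsilon)q\rceil$ users whose main parts avoid $E$. Choose them from the main parts alone.

*Step 1: pairing the users of $S$.* Expose their first blocks one at a time. Keep a pool of waiting users, each with a set of offered channels, and let $C$ be the set of channels assigned so far. For the next user, let $B$ be his first block with $C\cup E$ removed.

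- If $B$ meets the offer of a waiting user, put both users on a common channel of these two sets. Add that channel to $C$, and remove the waiting user from the pool.
- Otherwise, if $|B|\ge d/2$, the new user joins the pool with the offer $B$.
- Otherwise he is skipped.

The offers in the pool stay disjoint from each other and from $C\cup E$. Since $|C\cup E|\le2q$, Markov's inequality shows that a user is skipped with probability $O(q/N)=o(1)$. When the pool has at least $\varepsilon q$ users, it offers at least $\varepsilon qd/2$ channels. The next user then fails to be paired with probability at most $e^{-\varepsilon qd^2/(4N)}=o(1)$. So at most $\varepsilon q+o_P(q)$ users of $S$ end unpaired, and whp the number of pairs $p$ satisfies $(1-2\varepsilon)q\le p\le q$.

*Step 2: placing the remaining users.* Choose $E'\subseteq E$ with $|E'|=p$. There are $N-2p$ unpaired users, and as many channels outside $C\cup E'$. Apply Lemma 4(a) to their second blocks, with $t=\lceil N/M^6\rceil\ge2M$. Whp we obtain a matching that leaves at most $N/M^6$ users unmatched, together with a set $D_0$ of equally many channels. Put each leftover user on his best channel. All empty channels now lie in $E'\cup D_0$.

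Let $\deg k$ be the number of lists that contain $k$. It is binomial with mean $M$, so $\sum_k(\deg k)^4=O_P(NM^4)$. By the Cauchy–Schwarz inequality,

$$\sum_{k\in B}(\deg k)^2=O_P(N/M)=o_P(q)\quad\text{uniformly over }|B|\le N/M^6.\tag{5}$$

By (5), only $o_P(q)$ lists meet $D_0$. The expected number of users of $S$ with a block that meets $E$ is $O(q\cdot dq/N)=o(q)$. Hence all but $o_P(q)$ pairs consist of two saturated users. Call the channels of these pairs *locked*. A leftover user may have been put on a locked channel. By (5) and the bound on the number of leftover users, this affects $o_P(q)$ of them, and we remove those from the locked set.

*Step 3: reaching an equilibrium.* Let users make strictly improving best responses, one at a time. Let $\Phi$ be the number of pairs of users who occupy a common channel. Each move takes a user from a channel with $j$ occupants to one with at most $j-2$, so it lowers $\Phi$ by at least one. Initially $\Phi\le p+O_P(N/M)$, by (5) applied to the channels of the leftover users. So a PNE is reached after $o_P(N)$ moves, and all but $o_P(N)$ users keep a rank greater than $M-2d\ge M/2$.

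A lone user never moves. Occupied channels therefore stay occupied, and saturated users stay saturated. A user who moves to an occupied channel is saturated. A saturated user never leaves a channel with exactly two occupants. It follows that each locked channel always has at least two occupants, all of them saturated. The PNE thus has at least $2(1-3\varepsilon)q$ sharing users whp. Let $\varepsilon\to0$ slowly. ∎

### C. The Exact Price of Anarchy

Combining the last two subsections with Lemmas 3 and 5 gives the main result on the M-FSIG.

**Theorem 16.** Under Rayleigh fading, if $M\to\infty$ and $M=o(N)$, the M-FSIG satisfies

$$(1-o_P(1))\Big(\frac{3w_{\min}}{\bar w}\beta+\tau\Big)\le1-\frac1{\mathrm{PPoA}^*}\le(1+o_P(1))\Big(\frac{3w_{\max}}{\bar w}\beta+\tau\Big).$$

The lower bound is attained when all interference coefficients equal $N$. In particular, for equal weights,

$$1-\frac1{\mathrm{PPoA}^*}=(1+o_P(1))\Big(\frac{3\ln M}{M}+1-\frac{\ln\ln(N/M)}{\ln\ln N}\Big).$$

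*Proof.* Consider any PNE, and let $S$ be its set of interfered users. Every user is on his list, so

$$U-W\le\sum_nw_n(R_{n,1}-R_{n,M})+\sum_{n\in S}w_nR_{n,1}.\tag{6}$$

By (1), (2) and Theorem 12, this is at most $(1+o_P(1))N(\bar w\Delta+3w_{\max}\beta\ln L)$. Dividing by $U$ gives the upper bound.

For the lower bound, by passing to subsequences we may treat two ranges of $M$ separately. If $M\le N^{1/8}$, take the PNE of Theorem 15 and a set $S'$ of $(3-o_P(1))N\beta$ of its sharing users. Their rates total $O(L)$ whp. Apply (1) to $S'$. Apply (2), with $j=\lfloor M/2\rfloor$, to the $N-o_P(N)$ users outside $S'$ whose rank exceeds $M/2$. This gives

$$U-W\ge(1-o_P(1))N(\bar w\Delta+3w_{\min}\beta\ln L).$$

If $M>N^{1/8}$, then $\beta=o(\tau)$. Lemma 4(a) with $t=1$ gives whp a permutation in which all ranks lie in $(M/2,M]$. It is a PNE for every $c$, and (2) gives the same inequality. In both ranges, Lemma 5 allows us to replace $U$ by the optimum. ∎

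**Corollary 17.** Under Rayleigh fading, for any sequence $1\le M\le N$, the M-FSIG has $\mathrm{PPoA}^*\to1$ in probability if and only if $M\to\infty$ and $\ln(N/M)=(\ln N)^{1-o(1)}$.

*Proof.* Theorem 16 settles the case in which $M\to\infty$ and $M=o(N)$. It remains to rule out two kinds of subsequences.

Suppose that $M$ is constant, and let all coefficients equal $N$. A PNE exists, by the potential $\Phi$ above. By the bounded differences inequality, $(e^{-M}+o_P(1))N$ channels belong to no list. At least as many users are sharing, so (1) and Lemma 5 show that a constant fraction of the optimum is lost.

Suppose instead that $M=\Omega(N)$. Whp there is again a permutation PNE with all ranks above $M/2$. Lemma 3 with $j=\lfloor N/\ln L\rfloor$ shows that its performance is $o_P(U)$. ∎

**Corollary 18.** Assume Rayleigh fading, with any weights in $[w_{\min},w_{\max}]$. If $M=(\ln N)^{1+o(1)}$ and $M/(\ln N\ln\ln N)\to\infty$, then whp the M-FSIG has a PNE for every $c$, and

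$$\mathrm{PPoA}^*=1+\frac{1+o_P(1)}{\ln N}.$$

By Theorem 9, no local game has a smaller leading term.

*Proof.* Here $\beta=o(1/L)$ and $\tau\sim1/L$. Lemma 4(a) with $t=1$ and $d=M$ gives a permutation within the lists, which is a PNE for every $c$. ∎

For comparison, with equal weights and $M\sim(1+\varepsilon)\ln N$ as in [1], Theorem 16 gives

$$\mathrm{PPoA}^*=1+\Big(\frac{3}{1+\varepsilon}+o_P(1)\Big)\frac{\ln\ln N}{\ln N}.$$

### D. Correlated and Heavy-Tailed Fading

Convergence to one needs much less than independent Rayleigh gains. Assume only that different users have independent gain vectors, and that for each $n$ the gains $\gamma_{n,k}$ have a common continuous law. Ties in rank are broken by index.

Let $y_n(u)$ be the upper $u$-quantile of $\ln(1+\gamma_{n,k})$, and set

$$\bar y_n=N\int_0^{1/N}y_n(u)\,du,\qquad V=\sum_nw_n\bar y_n.$$

Let $Z_n(B,u)$ count the channels $k\in B$ with $\ln(1+\gamma_{n,k})>y_n(u)$. Its mean is $u|B|$.

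**Theorem 19.** Let $M<N/2$ and $\kappa=\kappa_N\ge1$. Suppose that

(a) $\operatorname{Var}Z_n(B,u)\le\kappa u|B|$ for all $n,B,u$, and $M/\kappa\to\infty$;

(b) $V<\infty$, $\max_n\bar y_n=O(V/N)$, and $\min_ny_n(2M/N)/\bar y_n\to1$.

Then the M-FSIG has $\mathrm{PPoA}^*\to1$ in probability.

*Proof.* Fix $x\in(0,1)$ and a set $E$ of $\lceil xN\rceil$ channels. Put $u=M/(2N)$. If $Z_n([N],u)\le M$ and $Z_n(E,u)>0$, then the list of user $n$ meets $E$. By Chebyshev's inequality, the list therefore avoids $E$ with probability at most $2\kappa/M+2\kappa/(xM)\le4\kappa/(xM)$.

A hole with $\lceil xN\rceil$ vertices on each side thus exists with probability at most $4^N(4\kappa/(xM))^{xN}\to0$. As in Theorem 12, every PNE has $o_P(N)$ interfered users.

Next, $R_{n,M}>y_n(2M/N)$ unless $Z_n([N],2M/N)<M$, which has probability at most $2\kappa/M$. By (b), both $U$ and the performance of every PNE are at least $(1-o_P(1))V$.

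On the other hand, $\Pr(R_{n,1}>y_n(u))\le Nu$. This gives $\mathbb ER_{n,1}\le\bar y_n$, and so $\mathbb EU\le V$. Together with the lower bound on $U$, it follows that $U/V\to1$ in probability. ∎

Condition (a) holds with $\kappa=2m+1$ for $m$-dependent gains. For jointly circular Gaussian coefficients with correlations $\theta_{kl}$, it holds with $\kappa=\max_k\sum_l|\theta_{kl}|^2$. Indeed, Kibble's Laguerre expansion [9] bounds the correlation between any function of $|h_k|^2$ and the same function of $|h_l|^2$ by $|\theta_{kl}|^2$. For example, take Rayleigh fading with $|\theta_{kl}|^2=1/(1+(k-l)^2/N^{1.8})$. No two channels are independent, and yet the theorem applies with $M=\lceil N^{0.95}\rceil$.

For a fixed law scaled by the $\rho_n$, condition (b) holds for Rayleigh, Rician and Nakagami fading when $\ln(N/M)=(\ln N)^{1-o(1)}$, since there $y_n(u)\sim\ln\ln(1/u)$. It holds for lognormal and Pareto gains when $M=N^{o(1)}$, since there $y_n(u)$ is asymptotic to a constant times $\sqrt{\ln(1/u)}$ or $\ln(1/u)$, respectively.

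## V. One Round of Best Responses

For short lists we have not shown that a PNE exists for every $c$, and the convergence of the learning algorithm in [1] is supported by simulations. Neither existence nor convergence is needed for good performance. In the spirit of the one-round analysis of Mirrokni and Vetta [10], consider the following dynamics.

Users start anywhere in their lists, and revise their choices one at a time in any order. A revising user moves to a list channel of least interference, and stays if he is already on one.

**Proposition 20.** Assume that all interference coefficients are positive. Under the assumptions of Theorem 16, every profile reached after each user has revised at least once satisfies

$$1-\frac{W(\mathbf a)}{\max W}\le(1+o_P(1))\Big(\frac{4w_{\max}}{\bar w}\beta+\tau\Big),$$

uniformly in the coefficients, the initial profile, the order and the time. For $M$ as in Corollary 18, this bound is $(1+o_P(1))/\ln N$. Under the assumptions of Theorem 19 instead, the left side tends to zero in probability, with the same uniformity.

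*Proof.* A lone user never moves, so occupied channels stay occupied and saturated users stay saturated. Take a channel with $j$ occupants, and order them by the times of their latest revisions. Each of the last $j-1$ ended that revision on a channel that the first already occupied. He then had positive interference at a best response, so he was saturated.

Summing over channels, there are at least $|E|$ saturated users, where $E$ is the set of empty channels. They form a hole with $E$. Lemma 11 with $i=1$ gives $|E|\le(2+o_P(1))N\beta$, so at most $(4+o_P(1))N\beta$ users are sharing. Now apply (6), which holds for every profile within the lists. In the setting of Theorem 19, use the hole estimate from its proof in place of Lemma 11. ∎

## VI. Conclusion

Under independent Rayleigh fading with bounded mean SNRs and weights, the best worst-case PPoA of a local game is $1+(1+o_P(1))/\ln N$. The M-FSIG attains it with lists slightly longer than $\ln N\ln\ln N$. When the interference coefficients are positive, one round of best responses already gives this guarantee.

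For equal weights, the loss of the M-FSIG has two parts: $3(\ln M)/M$ from collisions, and $1-\ln\ln(N/M)/\ln\ln N$ from treating all list channels alike. Theorem 9 shows that no other local utility improves on the best balance between them. It remains open whether a faster rate is possible when the interference coefficients are drawn independently from a known law, or when utilities may use channel labels.
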